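\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{{\bf Tractable Inference from Negative Findings in\\ Lightly Loaded Multilayer Noisy-OR Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a two-layer noisy {\sc or} network, the quickscore algorithm absorbs any number of negative findings in linear time. We ask when negative findings remain cheap if the network also contains hidden states, diseases that cause other diseases, or tests that can miss. The {\em load} of an unobserved node is, roughly, the expected number of causal chains that activate it. Suppose that all observed findings are negative, and fix $\delta>0$. If the loads on every directed path sum to at most $1-\delta$, then a simple Markov chain samples the posterior approximately, and estimates the probability of the findings to any relative accuracy, in polynomial time. Depth, degrees, and the number of findings are unrestricted. With three layers, it suffices that every load be at most $e-\delta$. For every bound above $e$, the problem is \#BIS-hard. We also determine the tolerable load at large depth $h$ to be of order $1/h$, unless \#BIS is approximable, and we show that quickscore's $2^{m^+}$ dependence on the number of positive findings does not extend to these networks, under standard assumptions.
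\end{abstract}

\section{Introduction}

A patient's record may contain thousands of negative findings. The quickscore algorithm \cite{H89} is practical because these findings cost almost nothing: its running time is exponential only in the number $m^+$ of positive findings. The algorithm requires a network of two layers, diseases and findings. Heckerman observes that realistic models need hidden pathophysiologic states and causal links among diseases, and he reports no way to carry quickscore over to them.

Even a test that sometimes misses a finding adds a third layer. So does the tendency of records to mention positive findings more readily than negative ones \cite{Mor01}, which makes every unmentioned finding weak negative evidence. Each such observation doubles the work of quickscore.

In a general acyclic network, the probability of the negative findings is the probability that a source fails to reach a sink in a random subgraph. The complementary probability can be approximated in polynomial time \cite{FG24,FFG26}. The failure probability itself is at least as hard to approximate as \#BIS \cite{FG24}, the problem of counting independent sets in a bipartite graph, which is conjectured to have no polynomial-time approximation scheme \cite{DGGJ04}. General guarantees for belief networks either deteriorate exponentially with the number of observations \cite{DL97}, or limit how many observations share a cause \cite{Moi19}. Quickscore has neither limitation.

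In this paper, I ask how much of this tractability is restored by the fact that medical conditions are rare. I measure rarity by the {\em load} of a node, which can be computed from the network in one pass. Let $L$ be the largest load of an unobserved node, and let $\Lambda$ be the largest total load on a directed path. When all observed findings are negative, approximating their probability has the following complexity, for each fixed $\delta>0$.
\begin{center}
\begin{tabular}{lll}
Network & Randomized polynomial time & \#BIS-hard\\ \hline
three layers & $L\le e-\delta$ & $L\le e+\delta$\\
any depth & $\Lambda\le 1-\delta$ & $\Lambda\le e+\delta$\\
fixed depth $h\ge 11$ & $L\le(1-\delta)/h$ & $L\le 20/(h-1)$
\end{tabular}
\end{center}
The algorithm, which I call {\em seesaw}, alternates a backward and a forward simulation of the network. Positive findings are treated in Section~\ref{sec:pos}.

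The closest earlier work concerns three layers with deterministic links and identical priors. That case is the hard-core model on a bipartite graph, for which there are algorithms that bound the degree on one side only \cite{LL15,CLY23}. The constant $e$ is a large-degree limit of the uniqueness condition in \cite{CLY23}, and I claim no better algorithm for those homogeneous networks. The three-layer result here allows unequal priors and arbitrary links, and comes with matching hardness.

The main contribution is the result for arbitrary depth. The usual proofs of rapid mixing \cite{W06,ALO20} require that a model stay well behaved under all conditioning. A deep network does not: given that one rare disease is present, the rest can be a hard instance, however small $\Lambda$ is. The proof below therefore conditions only on nodes being absent, and disposes of the other events by a correlation inequality.

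\section{The Extended Model}

The network is a directed acyclic graph. The observed findings have no children, and $V$ denotes the set of the $n$ other nodes. Each node $v$ is {\em spontaneous} with probability $\pi_v$, its prior or leak. Each arc $(u,v)$ is {\em live} with probability $p_{uv}$, its {\em link}. All of these events are independent. A node is present if and only if a path of live arcs, possibly of length zero, leads to it from a spontaneous node. Thus, every node is a leaky noisy {\sc or}-gate. We write $R$ for the set of nodes of $V$ that are present.

The {\em depth} is the largest number of nodes of $V$ on a directed path. Quickscore applies at depth 1. A {\em three-layer} network is one of depth at most 2. For example, to model a test that misses a finding with probability $\beta$, we place the finding in $V$ and give it an observed child with link $1-\beta$.

Let $\lambda_v=\pi_v/(1-\pi_v)$. The {\em load} of $v\in V$ is defined by
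\begin{equation}
\ell_v=\lambda_v+\sum_u p_{uv}\,\ell_u .
\end{equation}
It bounds the expected number of live paths from spontaneous nodes to $v$, and hence the prior probability of $v$. Nodes of load zero are never present, and we discard them. Put
\[
L=\max_{v\in V}\ell_v,\qquad \Lambda=\max_{Q}\sum_{v\in Q}\ell_v ,
\]
where $Q$ ranges over the directed paths in $V$. When the diseases are rare, a child of diseases with load $e$ has prior probability about $1-e^{-e}\approx0.93$.

Until Section~\ref{sec:pos}, the observed findings form a set $F^-$ of negative findings. Their leaks contribute a known factor to $p(F^-)$, which we omit. We merge the findings into one node $t$, with $1-p_{vt}=\prod_{f\in F^-}(1-p_{vf})$. Define $\theta_{uv}=-\ln(1-p_{uv})$ for every arc, and call $\gamma_v=\theta_{vt}$ the {\em penalty} of $v$. With $\gamma(S)=\sum_{v\in S}\gamma_v$, we have
\begin{equation}
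p(F^-)=Z(\gamma)=\E_0\,e^{-\gamma(R)},
\end{equation}
where $\E_0$ is expectation under the prior. Let $\nu$ be the posterior distribution of all the random choices, given that $t$ is absent. The symbols $\E$, $\Var$, and $\Cov$ refer to $\nu$ unless we say otherwise.

The input probabilities are rational. An {\em FPRAS} is a randomized algorithm that attains relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in $1/\varepsilon$ and the input length. A problem is {\em \#BIS-hard} if an FPRAS for it yields one for \#BIS.

Whenever we run the algorithm, $L<e$, so that
\begin{equation}
Z\ \ge\ \prod_{v\in V}(1-\pi_v)\ \ge\ 4^{-n}.\label{eq:Z}
\end{equation}
We can therefore lower each link that equals 1 by an exponentially small amount, with negligible effect on $Z$ and $\nu$, and with no increase in any load. The sum $\Theta$ of $\theta_{uv}$ over all arcs, including those into $t$, is then polynomial in the input length and $\log(1/\varepsilon)$. We may assume that $\Theta>0$.

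\section{The Seesaw Algorithm}

Let $B$ be the set of nodes of $V$ from which a live path leads to $t$. These are the nodes that would have been detected, had they been present. Under $\nu$, the sets $R$ and $B$ are disjoint. Seesaw starts from $R=\emptyset$, and repeats two steps.
\begin{enumerate}
\item Remove $R$ from the network, and draw the remaining arcs afresh from the prior. Let $B$ be the set of nodes that reach $t$.
\item Remove $B$ and $t$ from the network, and draw the remaining arcs and spontaneous nodes afresh from the prior. Let $R$ be the set of nodes that are present.
\end{enumerate}
One round takes linear time. A chain that alternates between two clusters in this way was used in \cite{BHK06} to prove correlation inequalities, without a bound on its mixing time. The next lemma is their argument, adapted to our setting. A random set is {\em associated} if any two increasing functions of it have nonnegative covariance. Harris's inequality \cite{Har60} states that increasing functions of independent variables have this property.

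\begin{lemma}\label{lem:basic}
Under $\nu$, the following hold.
\begin{enumerate}
\item[(a)] Given $R$, the arcs with tails outside $R$ are independent and have their prior distribution. In particular, step~1 draws $B$ from its distribution given $R$.
\item[(b)] Given $B$ and the states of all arcs into $B\cup\{t\}$, the set $R$ is distributed as in step~2. In particular, $\nu(v\in R)\le\ell_v$.
\item[(c)] The set $R$ is associated.
\end{enumerate}
\end{lemma}

\begin{proof}
The event that $R=r$ and $t$ is absent depends only on the spontaneous nodes and on arcs with tails in $r$. On this event, no live arc leaves $r$. This proves (a). The event $B=b$ depends only on arcs into $b\cup\{t\}$. On this event, no live arc enters $b\cup\{t\}$ from outside, and $t$ is absent exactly when no node of $b$ is spontaneous. This proves (b).

Thus, seesaw is a Gibbs sampler for $(R,B)$. It converges, because step~1 returns $B=\emptyset$ with positive probability from every state. After any number of rounds, $R$ is increasing in the choices made in step~2 and decreasing in those made in step~1. By Harris's inequality it is associated, and so is its limit.
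\end{proof}

Samples of $R$ give the posterior probability of every node to any additive accuracy. They also give $p(F^-)$. For an integer $T\ge\max(1,\gamma(V))$,
\begin{equation}
Z(\gamma)=\prod_{i=0}^{T-1}\E_{i\gamma/T}\left[e^{-\gamma(R)/T}\right],\label{eq:anneal}
\end{equation}
where the subscript indicates the penalties of the posterior. Each variable in brackets lies in $[1/e,1]$, so polynomially many approximate samples estimate the product to relative error $\varepsilon$. Changing the penalties does not change the loads. It remains to bound the number of rounds needed for a sample.

\section{Run-Time Performance of Seesaw}

We measure the influence of a node $v$ by how much its absence lowers the expected penalty:
\begin{equation}
\eta(v)=\E\,\gamma(R)-\E[\gamma(R)\mid v\notin R]
=\frac{\Cov(\one_{v\in R},\gamma(R))}{\nu(v\notin R)} .\label{eq:eta}
\end{equation}
By association, $\eta(v)\ge0$. A {\em derived case} is obtained by lowering any of the priors and links within $V$, and choosing arbitrary finite nonnegative penalties. The symbols $\ell_v$, $L$, and $\Lambda$ always refer to the original network. Define
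\[
\xi=\sup\ \eta(v)/\ell_v ,
\]
over all nodes and all derived cases. The supremum is finite, because $\eta(v)\le\E_0[\gamma(R)e^{-\gamma(R)}]/Z\le4^n$ by Equation~\ref{eq:Z}.

We bound $\xi$ first for three layers and then for any depth. We then show that $\xi$ controls the convergence of seesaw.

\subsection{Three layers}

The argument in this case is a cavity recursion in the manner of \cite{W06}. Its integral form, and its use of $ue^{-u}\le1/e$, follow the treatment of repulsive gases in \cite{MP23}.

\begin{lemma}\label{lem:three}
In a three-layer network with $L<e$, we have $\xi\le1/(e-L)$.
\end{lemma}

\begin{proof}
Let $D$ denote the operation of replacing $\gamma$ by $s\gamma$ and differentiating at $s=1$. In every derived case, $D\ln\nu(w\notin R)=\eta(w)\in[0,L\xi]$.

For a set $S\subseteq V$, put $\sigma(S)=\E\,e^{-\gamma(S\setminus R)}=e^{-U}$. Let $\nu_\tau$ be the posterior when the penalties on $S$ are multiplied by $\tau$. The function
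$Y(\tau)=\E_0\exp(-\gamma(R\setminus S)+\tau\gamma(S\setminus R))$
satisfies $\sigma(S)=Y(0)/Y(1)$. Integrating its logarithmic derivative, we get
\[
U=\int_0^1\sum_{w\in S}\gamma_w\,\nu_\tau(w\notin R)\,d\tau .
\]
Hence, $0\le DU\le(1+L\xi)U$, and
\begin{equation}
0\ \le\ -D\sigma(S)\ \le\ (1+L\xi)\,Ue^{-U}\ \le\ (1+L\xi)/e .\label{eq:sigma}
\end{equation}

Now let $S_u$ consist of $u$ and the heads in $V$ of its live arcs. Put $X_u=S_u$ if $u$ is spontaneous, and $X_u=\emptyset$ otherwise. The sets $X_u$ are independent under the prior. Since the depth is at most 2, their union is $R$. Therefore, for any ordering of the nodes,
\[
\nu(v\notin R)=\prod_u\nu(v\notin X_u\mid v\notin X_{u'}\text{ for all }u'<u).
\]
Conditioning on $v\notin X_{u'}$ produces a derived case with the same penalties. If $u'\ne v$, we delete the arc $(u',v)$ and multiply $\lambda_{u'}$ by $1-p_{u'v}$. If $u'=v$, we set $\lambda_v=0$. The factor for $u$ equals $b/(a+b)$, where
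\[
a=\lambda_u\E_0[\sigma(S_u)\one_{v\in S_u}],\qquad
b=1+\lambda_u\E_0[\sigma(S_u)\one_{v\notin S_u}],
\]
and $\sigma$ is computed in the conditioned case with $\lambda_u$ set to zero. We have $b\ge1$, $Da\le0$, and $Db\le0$. Thus, by Equation~\ref{eq:sigma},
\[
D\ln\frac{b}{a+b}=\frac{a\,Db-b\,Da}{b(a+b)}\le-Da\le\lambda_u\,p(v\in S_u)\,\frac{1+L\xi}{e}.
\]
Summing over $u$ gives $\eta(v)\le\ell_v(1+L\xi)/e$ in every derived case. Hence, $\xi\le(1+L\xi)/e$. The lemma follows because $\xi$ is finite.
\end{proof}

\subsection{Any depth}

In a deeper network, different causes share arcs, and $R$ is no longer a union of independent sets. We argue instead through witnesses. A node is absent because every chain that could have activated it is ruled out, and a single live path to $t$ is enough to rule out a chain. We first bound the effect of learning that such paths are absent.

\begin{lemma}\label{lem:set}
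In any derived case, and for any $W\subseteq V$, the distribution of $R$ given $R\cap W=\emptyset$ is its posterior in another derived case. Moreover,
\[
\E\,\gamma(R)-\E[\gamma(R)\mid R\cap W=\emptyset]\le\xi\sum_{w\in W}\ell_w .
\]
\end{lemma}

\begin{proof}
In the joint distribution of the nodes, an absent node $w$ contributes the factor $(1-\pi_w)\prod_{u\in R}e^{-\theta_{uw}}$. Conditioning on $w\notin R$ therefore amounts to adding $\theta_{uw}$ to each $\gamma_u$, and setting $\pi_w$ and the links into $w$ to zero. Condition on the nodes of $W$ in turn. At each stage, the current penalties $\gamma'$ are at least $\gamma$. By association, the next conditioning does not raise the mean of $(\gamma'-\gamma)(R)$. Thus, it lowers the mean of $\gamma(R)$ by no more than it lowers the mean of $\gamma'(R)$, which is at most $\xi\ell_w$.
\end{proof}

Give each arc $(w,t)$ a Poisson count $N_w$ with prior mean $\gamma_w$, and let the arc be live when $N_w\ge1$. Put $N=\sum_wN_w$. Lemma~\ref{lem:basic} holds with the counts included in the states of the arcs, so
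\begin{equation}
\E[N\mid R]=\gamma(V)-\gamma(R),\qquad \eta(v)=\E[N\mid v\notin R]-\E N .\label{eq:N}
\end{equation}

\begin{lemma}\label{lem:witness}
Let $P_1,\ldots,P_J$ be subsets of $V$, and let $\mathcal K$ be the event that each of them meets $B$. In any derived case in which $\nu(\mathcal K)>0$,
\[
\E[N\mid\mathcal K]\le\E N+J(1+\Lambda\xi).
\]
\end{lemma}

\begin{proof}
Call an arc {\em active} if it is live and its head is in $B\cup\{t\}$. A node is in $B$ exactly when an active arc leaves it. Fix an ordering of the nodes and one of the arcs. On $\mathcal K$, let $Q_i$ be the path that starts at the first node of $P_i\cap B$ and always takes the first active arc, until it reaches $t$.

The values of $(Q_1,\ldots,Q_J)$ partition $\mathcal K$. Each part has the form $\mathcal A=\mathcal L\cap\mathcal I$. Here, $\mathcal L$ says that the arcs of the given paths are live, and $\mathcal I$ says that a fixed set of arcs contains no active arc. That set consists of the arcs out of the earlier nodes of each $P_i$, and the earlier arcs out of each node on the paths. Let $W$ be the set of nodes of $V$ on the paths, so that $\sum_{w\in W}\ell_w\le J\Lambda$. It suffices to prove the bound for each part of positive probability.

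At most $J$ arcs $(w,t)$ lie on the paths. For such an arc, $\mathcal A$ implies $w\notin R$, and $N_w$ is a Poisson variable conditioned to be positive. Its mean is at most $1+\gamma_w$. For any other $w$, condition also on all variables except $N_w$. These variables determine $R$. The remaining constraints either leave $N_w$ free or force it to be zero, and they force it to be zero if $w\in R$. Consequently,
\begin{equation}
\E[N\mid\mathcal A]\le J+\gamma(V)-\E[\gamma(R)\mid\mathcal A].\label{eq:count}
\end{equation}

By Lemma~\ref{lem:basic}(a), $\nu(\mathcal L\mid R=r)$ is a constant when $r\cap W=\emptyset$, and is zero otherwise. Also, $g(r)=\nu(\mathcal I\mid R=r,\mathcal L)$ is increasing in $r$ among sets disjoint from $W$. Indeed, the active arcs are those of the network with $r$ removed, and removing more nodes can only make arcs inactive. Given $R\cap W=\emptyset$, the set $R$ is associated, by Lemmas~\ref{lem:basic} and~\ref{lem:set}. It follows that
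\begin{align*}
\E[\gamma(R)\mid\mathcal A]
&=\frac{\E[g(R)\gamma(R)\mid R\cap W=\emptyset]}{\E[g(R)\mid R\cap W=\emptyset]}\\
&\ge\E[\gamma(R)\mid R\cap W=\emptyset]\ \ge\ \E\,\gamma(R)-J\Lambda\xi .
\end{align*}
We substitute this bound into Equation~\ref{eq:count}, and use Equation~\ref{eq:N}.
\end{proof}

\begin{lemma}\label{lem:deep}
In any network with $\Lambda<1$, we have $\xi\le1/(1-\Lambda)$.
\end{lemma}

\begin{proof}
Fix a derived case and a node $v$. By Lemma~\ref{lem:basic}(b), we can generate $(N,B,R)$ as follows. Draw $(N,B)$ from $\nu$. Independently, draw a complete configuration $\omega$ from the prior. Let $R$ be the set of nodes present in $\omega$ once $B$ is removed.

Let $P_1,\ldots,P_J$ be the live paths of $\omega$ from spontaneous nodes to $v$. Then $v\notin R$ if and only if every $P_i$ meets $B$. Applying Lemma~\ref{lem:witness} for each fixed $\omega$, and averaging, we obtain
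\[
\nu(v\notin R)\,\eta(v)=\E[(N-\E N)\one_{v\notin R}]\le(1+\Lambda\xi)\,\E[J\one_{v\notin R}],
\]
where the expectations now include $\omega$. For fixed $B$, the count $J$ is increasing in $\omega$, and $\one_{v\notin R}$ is decreasing. The mean of $J$ is at most $\ell_v$. Harris's inequality therefore gives $\E[J\one_{v\notin R}]\le\ell_v\,\nu(v\notin R)$. Thus, $\xi\le1+\Lambda\xi$, and $\xi$ is finite.
\end{proof}

\subsection{From influence to convergence}

Seesaw converges quickly if knowledge of $B$ leaves a substantial part of the variance of every function of $R$. To show that it does, we reveal $B$ gradually and track the variance. This method is that of field dynamics and localization schemes \cite{CFYZ21,CE22}. The schedule below, which gives each node a time proportional to its load, keeps the bound independent of the depth.

\begin{lemma}\label{lem:gap}
For every function $f$ of $R$,
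\[
\Var f\le(1+\Theta)^{(1+\xi)\Lambda}\ \E\,\Var(f\mid B).
\]
\end{lemma}

\begin{proof}
Represent each arc $(u,v)$ by a Poisson process of prior rate $\theta_{uv}$ on $[0,1]$, the arc being live when the process has a point. Let $h_v\le\Lambda$ be the largest total load on a path that starts at $v$, and put $c=\ln(1+\Theta)$. Node $v$ is {\em open} during the time interval $[c(h_v-\ell_v),ch_v]$. Every child $w\in V$ of $v$ has $h_w\le h_v-\ell_v$, so it has closed by the time $v$ opens.

Let $x_v(\tau)$ equal 1 before $v$ opens and 0 after it closes. In between, let it solve $\ell_vx_v'=-(x_v+1/\Theta)$. The solution falls from 1 to 0 in exactly the time allowed. We {\em flag} $v$ as soon as an arc from $v$ to $t$, or to a flagged node, has a point in $[x_v(\tau),1]$. Let $B_\tau$ be the set flagged by time $\tau$. By induction from children to parents, $B_{c\Lambda}=B$.

Put $g_v=\gamma_v+\sum_{w\in B_\tau}\theta_{vw}$, so that $\sum_vg_v\le\Theta$. Given the history of the flags, $t$ is absent exactly when no flagged node is spontaneous, and no present unflagged node has an unexamined point on an arc into $B_\tau\cup\{t\}$. Hence, the conditional distribution $\mu_\tau$ of $R$ is the posterior of a derived case. In that case, $B_\tau$ is removed and the penalties are $x_vg_v$. At time $c\Lambda$, it is the distribution of $R$ given $B$.

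By Lemma~\ref{lem:basic}(a), an open unflagged node $v$ is flagged at rate $\kappa_v\,\mu_\tau(v\notin R)$, where
\[
\kappa_v=g_v|x_v'|=g_v(x_v+1/\Theta)/\ell_v .
\]
When that happens, $\mu_\tau$ becomes $\mu_\tau(\,\cdot\mid v\notin R)$. The mean of $f$ under $\mu_\tau$ is a martingale of finite variation, so its second moment grows by the expected squares of its jumps. Using the subscript $\tau$ for moments under $\mu_\tau$, we have, for almost every $\tau$,
\begin{equation}
-\frac{d}{d\tau}\,\E\,\Var_\tau f=\E\sum_va_v\,\Cov_\tau(f,\one_{v\in R})^2,
\qquad a_v=\frac{\kappa_v}{\mu_\tau(v\notin R)} .\label{eq:decay}
\end{equation}
The sum is over the open unflagged nodes with $g_v>0$.

On these nodes, let $A$ be the diagonal matrix of the $a_v$, and let $C$ be the covariance matrix of the indicators $\one_{v\in R}$. Let $\rho$ be the spectral radius of $AC$, and put $z_v=\Cov_\tau(f,\one_{v\in R})$. By the Cauchy--Schwarz inequality,
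\[
(z^{\top}Az)^2\le(z^{\top}ACAz)\,\Var_\tau f\le\rho\,(z^{\top}Az)\,\Var_\tau f .
\]
Thus, the sum in Equation~\ref{eq:decay} is at most $\rho\,\Var_\tau f$.

To bound $\rho$, take the positive vector $y_v=\kappa_v\ell_v=x_vg_v+g_v/\Theta$. All covariances of node indicators are nonnegative, by association. Also, $C_{vw}\le C_{vv}$, since the variables are indicators. Equation~\ref{eq:eta} gives
\[
(Cy)_v\le\mu_\tau(v\notin R)\,\xi\ell_v+C_{vv}\le\mu_\tau(v\notin R)\,(1+\xi)\,\ell_v .
\]
Therefore, $ACy\le(1+\xi)y$. Because $AC$ has nonnegative entries, $\rho\le1+\xi$. Integrating Equation~\ref{eq:decay} from $0$ to $c\Lambda$ proves the lemma.
\end{proof}

The successive sets $R$ of seesaw form a reversible chain with transition operator $f\mapsto\E[\E[f\mid B]\mid R]$. This operator has nonnegative eigenvalues, and its Dirichlet form is $\E\,\Var(f\mid B)$. By Lemma~\ref{lem:gap}, its spectral gap is at least $\Delta=(1+\Theta)^{-(1+\xi)\Lambda}$. After $k$ rounds, the distance from the posterior in total variation is at most $\nu(R=\emptyset)^{-1/2}e^{-k\Delta}\le2^ne^{-k\Delta}$. A three-layer network has $\Lambda\le2L$. Combining these facts with Lemmas~\ref{lem:three} and~\ref{lem:deep}, and with Equation~\ref{eq:anneal}, we obtain the main result.

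\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$, and suppose that all observed findings are negative. Suppose also that either
\begin{enumerate}
\item[(a)] the network has three layers and $L\le e-\delta$, or
\item[(b)] the network has any depth and $\Lambda\le1-\delta$.
\end{enumerate}
Then seesaw samples $R$ within total variation distance $\varepsilon$ of its posterior after
\[
\left\lceil(1+\Theta)^{(1+1/\delta)\Lambda}\,\bigl(n+\ln(1/\varepsilon)\bigr)\right\rceil
\]
rounds, which is polynomially many. There is an FPRAS for $p(F^-)$.
\end{theorem}

The hypotheses do not mention the links into the observed findings. Each node may have any number of negative findings below it, and $p(F^-)$ may be exponentially small.

\section{Weaknesses of the Algorithm}

Seesaw requires small loads, and it does not handle positive findings directly. We now examine how far any algorithm could do better.

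\subsection{Heavy loads}

When loads are large, a group of diseases can have two competing explanations. In one, few diseases are present and the tests are mostly right. In the other, many are present and the tests have missed them. We use such a group as a binary variable, following the use of coexisting phases in \cite{Sly10,GJ12,Cai16}.

A {\em template} is a fixed network without leaks that has $k\ge3$ inputs and one output. Let $G(x)$ be the probability that the output is present when the inputs are present independently with probability $x$. We assume that $G'>0$ on $(0,1)$. A {\em pair node} has two inputs, each with link $1/2$, and no leak. One disease may fill several inputs. The resulting parallel arcs are merged, which does not increase any load.

\begin{lemma}\label{lem:hard}
Let $\lambda>0$ be rational. Suppose that some $x_0\in(0,\lambda/(1+\lambda))$ satisfies
\begin{equation}
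u\,x_0(1-x_0)\,\frac{-G''(x_0)}{G'(x_0)}>1,\qquad\text{where }u=\ln\frac{\lambda(1-x_0)}{x_0}.\label{eq:unstable}
\end{equation}
Fix $\lambda'>\lambda$. Then approximating $p(F^-)$ is \#BIS-hard when $V$ consists of independent diseases with prior odds at most $\lambda'$, together with pair nodes and copies of the template whose inputs are diseases.
\end{lemma}

\begin{proof}
We may take $x_0$ to be rational. Implied constants depend only on the template, $\lambda$, $\lambda'$, and $x_0$.

{\em The phases.} For $c\ge0$, put
\[
\phi_c(x)=-x\ln x-(1-x)\ln(1-x)+x\ln\lambda-c\,G(x).
\]
If $\phi_c'(x_0)=0$, then $cG'(x_0)=u$, and Equation~\ref{eq:unstable} gives $\phi_c''(x_0)>0$. Thus, $x_0$ never maximizes $\phi_c$. The maximizer lies above $x_0$ for $c=0$, and all maximizers lie below $x_0$ for large $c$. By continuity, some $c>0$ has global maximizers on both sides. Fix this $c$.

The maximizers lie in $(0,1)$, where $\phi_c$ is analytic, and $\phi_c'$ is unbounded at both endpoints. Hence, there are finitely many maximizers. For some integer $q\ge2$, the function falls by $\Omega(d^q)$ at distance $d$ from them. Call the smallest $z_0$ and the largest $z_1$.

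These constants can be computed to any inverse-polynomial accuracy in polynomial time. The difference $\max_{x\le x_0}\phi_{c'}(x)-\max_{x\ge x_0}\phi_{c'}(x)$ is nondecreasing in $c'$, and its slope is bounded away from zero near $c$. Thus, bisection and grid search find $c$. Grid search in fixed isolating intervals then finds $z_0$ and $z_1$.

For an integer $M$ and $x\in\{0,1/M,\ldots,1\}$, let
\[
w(x)=\binom{M}{Mx}\lambda^{Mx}e^{-cMG(x)} .
\]
This weight is within a factor $M+1$ of $e^{M\phi_c(x)}$. Let $Y_z$ be the total weight in the window of radius $M^{-1/(2q)}$ around the maximizer $z$. For large $M$, the numbers $Y_z$ are within a factor $M^{O(1)}$ of one another. The weight outside all windows is at most $e^{-\Omega(\sqrt M)}\,Y_{z_0}$.

{\em The encoding.} Take a bipartite graph with $r$ vertices and $I\ge1$ independent sets. Write its edges as $(a,b)$, with $a$ on the left. Give each vertex a variable $x_a$, and put $s_a=(x_a-z_0)/(z_1-z_0)$. With $K=r\ln^2M$, define
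\[
H(x)=-K\sum_{(a,b)}s_a(1-s_b)-K\sum_as_a(1-s_a)-\ln\frac{Y_{z_1}}{Y_{z_0}}\sum_as_a .
\]
We claim that, if $M$ is a sufficiently large polynomial in $r/\varepsilon$, then
\begin{equation}
\sum_xe^{H(x)}\prod_aw(x_a)=(1\pm\varepsilon)\,I\,Y_{z_0}^{\,r}.\label{eq:BIS}
\end{equation}
On $[0,1]^r$, both $|H|$ and the Lipschitz constant of $H$ in the maximum norm are $O(r^2K)$. We can therefore discard the terms in which some $x_a$ is outside all windows. We can also evaluate $H$ at the centers of the windows, with relative error $O(r^2KM^{-1/(2q)})$.

At the centers, every $s_a$ is in $[0,1]$, so the first two sums in $H$ are nonnegative. Both vanish exactly when all $s_a\in\{0,1\}$ and the left vertices with $s_a=1$, together with the right vertices with $s_b=0$, form an independent set. Each such choice of windows contributes $Y_{z_0}^{\,r}$. All other choices together contribute at most $M^{O(r)}e^{-\Omega(K)}Y_{z_0}^{\,r}$. This proves the claim.

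{\em The network.} Give vertex $a$ a block of $M$ diseases, and let $x_a$ be the fraction of them that are present. For each of the $M^k$ ordered tuples from the block, with repetitions, add a copy of the template. Join its output to a new negative finding with link $cM^{1-k}$. Given the diseases, the probability of these findings is $\exp(-cMG(x_a)+O(1/M))$.

The quadratic terms of $H$ have the form $\alpha x_ax_b$, with $0<\alpha=O(K)$ and possibly $a=b$. For each term, add a pair node for each of the $M^2$ ordered pairs from blocks $a$ and $b$. Join it to a new negative finding with link $4\alpha/M^2$. These findings contribute
\[
\exp\bigl(\alpha x_ax_b-2\alpha(x_a+x_b)+O(K^2/M^2)\bigr).
\]
What remains of $H$ is a constant plus linear terms $\beta_ax_a$, with $|\beta_a|=O(rK)$. We supply these terms by giving block $a$ the prior odds $\lambda e^{\beta_a/M}$, which are less than $\lambda'$ for large $M$.

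The network has polynomial size. Up to a factor $1\pm\varepsilon$, its value of $p(F^-)$ is a computable multiple of the sum in Equation~\ref{eq:BIS}. Rounding the parameters to rationals, with sufficiently small inverse-polynomial relative error, costs another such factor. Since $Y_{z_0}$ and $Y_{z_1}$ are sums of at most $M+1$ terms, an approximation of $p(F^-)$ yields one of $I$.
\end{proof}

\begin{theorem}\label{thm:hard}
Approximating $p(F^-)$ is \#BIS-hard
\begin{enumerate}
\item[(a)] for three-layer networks with $L\le\Lambda\le e+\delta$, for every fixed $\delta>0$; and
\item[(b)] for networks of depth $h$ with $L\le20/(h-1)$, for every fixed $h\ge11$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let the template be one deterministic {\sc or}-gate, so that $G(x)=1-(1-x)^k$. Take $x_0=\lambda/(e+\lambda)$. Then $u=1$, and Equation~\ref{eq:unstable} becomes $(k-2)\lambda>e$. The networks have $\Lambda\le(k+1)\lambda'$. For large $k$, we can choose $\lambda<\lambda'$ with $(k-2)\lambda>e$ and $(k+1)\lambda'\le e+\delta$.

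For (b), let the template be a complete binary tree with $d=h-1$ levels of gates, and with all links equal to $1/2$. Every load is then at most $\lambda'$. The function $G$ is the $d$-fold iterate of $x\mapsto x-x^2/4$. Writing $x_i\le x_0$ for the iterates of $x_0$, we have
\[
\frac{-G''(x_0)}{G'(x_0)}=\sum_{i=0}^{d-1}\frac{\prod_{j<i}(1-x_j/2)}{2-x_i}\ \ge\ \frac{1-(1-x_0/2)^d}{x_0}.
\]
Take $x_0=2/d$, $\lambda=19/d$, and $\lambda'=20/d$. Since $d\ge10$, we have $1-x_0\ge0.8$ and $u\ge\ln7.6>2$. The left-hand side of Equation~\ref{eq:unstable} is at least $1.6\,(1-1/e)>1$.
\end{proof}

\subsection{Positive findings}\label{sec:pos}

Suppose that we also observe a set $F^+$ of $m^+$ positive findings. With three layers, seesaw still applies, but the base of the exponential is a power of $n$ rather than 2. This loss is inherent, under standard assumptions.

\begin{theorem}\label{thm:pos}
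Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] In three-layer networks with $L\le e-\delta$, a randomized algorithm approximates $p(F^+,F^-)$ to relative error $\varepsilon$ in time $(n+1)^{2m^+}$ times a polynomial in $1/\varepsilon$ and the input length.
\item[(b)] In three-layer networks with $\Lambda\le\delta$, approximating $p(F^+,F^-)$ within a factor of 2 is at least as hard as detecting a multicolored clique of size $m^+$.
\item[(c)] In networks of depth 3 with $\Lambda\le\delta$ and one positive finding, approximating $p(F^+,F^-)$ is \#BIS-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The possible causes of a node are its spontaneity and its incoming arcs. An arc acts as a cause when it is live and its tail is present. Order the causes of each node. From each positive finding, trace first causes backward until a spontaneous node is reached. The resulting records partition the event $F^+$, and there are at most $(n+1)^{2m^+}$ of them.

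A record fixes some spontaneity variables and some live arcs, which make a set $W\subseteq V$ present. It also requires that certain arcs into $W\cup F^+$ not act, and these arcs behave as arcs into $t$. Remove $W$ and $F^+$, at the cost of a known factor. A child $v\notin W$ of a node in $W$ is left with an extra independent cause, of some probability $a_v$. Because $v$ has no children in $V$, we can average over this cause. Doing so produces the constant $c_v=1-a_v+a_ve^{-\gamma_v}$, and replaces $e^{-\gamma_v}$ by $e^{-\gamma_v}/c_v\le1$. (If $c_v=0$, the record contributes nothing.) Thus, the joint probability of a record and $F^-$ is a known multiple of the probability of negative findings in a three-layer network with no larger loads. We apply Theorem~\ref{thm:main} to each record, take medians to make all the estimates reliable, and add the results.

(b) Let a graph on $r$ vertices have its vertices partitioned into $m^+$ colors. Create a disease for each vertex, with a small constant prior $\pi$. For each color, create a positive finding that is the {\sc or} of the diseases of that color. For each edge, create a hidden node that is the {\sc or} of its endpoints. Add hidden copies of single diseases until every disease has exactly $r$ hidden children. Give each hidden node a negative finding with link $1-\beta$, where $\beta=\pi^{m^+}(1-\pi)^r/5$. For small $\pi$, we have $\Lambda\le3\pi/(1-\pi)\le\delta$.

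A set with one disease of each color activates $m^+r$ hidden nodes, less the number of edges that it spans. Put $K=m^+r-\binom{m^+}{2}$. If there is a multicolored clique, then $p(F^+,F^-)\ge\pi^{m^+}(1-\pi)^r\beta^K=5\beta^{K+1}$. Otherwise, every explanation of $F^+$ activates at least $K+1$ hidden nodes, and $p(F^+,F^-)\le\beta^{K+1}$.

(c) Take a network from Theorem~\ref{thm:hard}(a) with $\Lambda\le3$. Add a root with prior odds $\lambda_0\le\delta/4$. Replace the prior of each disease by a link of the same value from this root, and observe a copy of the root to be positive. The new network has $\Lambda\le4\lambda_0$. The probability of its findings is the prior of the root times the old $p(F^-)$.
\end{proof}

Part (a) also gives the posterior of any disease to relative accuracy, since we can treat that disease as one more positive finding. Multicolored clique is W[1]-hard \cite{FHRV09}. Under the randomized exponential-time hypothesis, part (b) excludes running time $g(m^+)\,S^{o(m^+)}$ on inputs of length $S$, for every computable $g$ \cite{CHKX06}.

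\section{Conclusion}

The low cost of negative findings survives, in approximate form, well beyond the two-layer model. It extends to networks of any depth in which the total load on every causal path is bounded by a constant below 1. For fallible tests and other three-layer networks, the boundary is at load $e$, unless \#BIS has an FPRAS.

Two cases remain unsettled. I do not know the complexity for three layers at $L=e$. For arbitrary depth, the critical value of $\Lambda$ lies between 1 and $e$, and I have not determined it. The loss is in Lemma~\ref{lem:witness}, which charges for each witness but takes no credit for the candidates rejected before it. Seesaw has not been tested on a medical knowledge base, although the hypotheses of Theorem~\ref{thm:main} can be checked on one in linear time.

\end{document}
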